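\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\bigskip}
\newcommand{\Rev}{\text{\normalfont\textsc{Rev}}}
\newcommand{\BRev}{\text{\normalfont\textsc{BRev}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}_{\Gamma}}

\begin{document}

\title{When Is the Optimal Revenue from Multiple Goods Attained?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller of several goods to one buyer is known to have a revenue-maximizing mechanism when the valuation has finite expectation. We assume only that the optimal revenue is finite. For two correlated additive goods, with lotteries allowed, we prove that the distributions that have an optimal mechanism do not form a Borel set. Two robust forms of the question do have exact answers. We characterize existence for all bounded reweightings of a distribution and, when the allocations form a convex set of dimension at least two, existence for all distributions with a given law of the total value. For independent additive goods, an optimal mechanism exists whenever each good has an optimal price.
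\end{abstract}

\section{Introduction}

A seller has $k$ goods and faces one buyer, whose valuation is drawn from a known distribution. Suppose that the supremum of the expected revenue over all mechanisms is finite. For which distributions is it a maximum? With one good, \cite{Mye81} gives the answer: exactly those for which $p\cdot\P[X\ge p]$ has a maximizer. With more goods there is no such formula to examine, and optimal mechanisms can be very complicated (see, e.g., \cite{BCKW10,HN13,DDT15,HR15,LNP26}).

Hart and Nisan \cite{HN26} proved that finite expectation suffices, removing the smoothness and boundedness assumptions of \cite{DDT15}. General existence theorems for principal--agent problems, such as \cite{Bal96,KRS17}, likewise rest on a bound on the principal's payoff. But finite expectation is not necessary, and it excludes one of the basic distributions of the subject, the equal-revenue distribution $\P[X\ge t]=1/t$ for $t\ge1$.

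An example shows how delicate the remaining case is. As noted in \cite{HN26}, a good with
\begin{equation}
\P[X\ge t]=1/(1+t)\qquad(t\ge0)\label{eq:ex}
\end{equation}
has optimal revenue $1$ and no optimal mechanism. Take two goods, each distributed as in (\ref{eq:ex}). We will see that if they are independent then an optimal mechanism \emph{does} exist, whereas if their joint density is
\[
f_*(x_1,x_2):=\frac{2}{(1+x_1+x_2)^3}
\]
then it does not.

Our main result is that nothing resembling the one-good criterion can hold for two goods. Arbitrarily close to $f_*$, deciding whether an optimal mechanism exists is as hard as deciding whether a countably branching tree has an infinite branch. We then give exact answers to two robust versions of the question, and show that for independent additive goods the only obstruction is a good that has no optimal price.

We work in the framework of \cite{HN26}. Allocations belong to a compact set $\Gamma\subset\R^k_+$, and a buyer with valuation $x\in\R^k_+$ values $g\in\Gamma$ at $g\cdot x$. Additive goods correspond to $\Gamma=[0,1]^k$, or to $\Gamma=\{0,1\}^k$ if lotteries are ruled out, and unit demand to $\Gamma=\{g\ge0:\sum_ig_i\le1\}$. For a random valuation $X$, let $R(\mu;X)$ be the expected payment in the mechanism $\mu$, and let $\Rev_\Gamma(X)$ be its supremum over all incentive compatible and individually rational mechanisms. A mechanism that attains the supremum is \emph{optimal}. Put $\|x\|:=\sum_i|x_i|$, and let $\BRev(X):=\sup_pp\,\P[\|X\|\ge p]$ be the bundled revenue.

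For $\varepsilon>0$, let $\mathcal{D}_\varepsilon$ be the set of continuous probability densities $f$ on $\R^2_+$ such that $|f/f_*-1|\le\varepsilon$ everywhere and $\Rev_{[0,1]^2}=\BRev=2$. Give it the metric $\sup|f-f'|/f_*$.

\begin{theorem}\label{th:borel}
Let $\Gamma=[0,1]^2$ and $\varepsilon>0$.
\begin{enumerate}
\item[(i)] The densities that have an optimal mechanism do not form a Borel subset of $\mathcal{D}_\varepsilon$. Hence the set of all distributions on $\R^2_+$ that have an optimal mechanism is not Borel in the weak topology.
\item[(ii)] Some computable density in $\mathcal{D}_\varepsilon$ has an optimal mechanism, but has none whose buyer payoff function is hyperarithmetic.\footnote{A continuous function is \emph{hyperarithmetic} if its values at rational points can be computed with the help of the halting problem iterated along some computable ordinal.}
\end{enumerate}
\end{theorem}

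Any condition that is built from probabilities and expectations by countably many limits, inequalities, and logical operations defines a Borel set. This remains so if the condition may use the value of the optimal revenue. By (i), no such condition is both necessary and sufficient for existence. The theorem needs both lotteries and more than one good (see the end of Section \ref{s:borel}).

One may ask instead for existence that does not depend on the fine details of the distribution. Call $Y$ a \emph{reweighting} of $X$ if the law of $Y$ has a density with respect to the law of $X$ that is bounded, and bounded away from $0$. Define the \emph{revenue at infinity} by
\[
\rho_\Gamma(X):=\lim_{t\to\infty}\Rev_\Gamma\big(X\,1_{\|X\|>t}\big).
\]

\begin{theorem}\label{th:robust}
Let $\Gamma$ be compact and $\Rev_\Gamma(X)<\infty$.
\begin{enumerate}
\item[(i)] Every reweighting of $X$ has an optimal mechanism if and only if $\rho_\Gamma(X)=0$.
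\item[(ii)] If $\Gamma$ is convex, then there are reweightings of $X$ that have an optimal mechanism and whose density is uniformly as close to $1$ as desired.
\end{enumerate}
\end{theorem}

Finite expectation is a condition on the law of $\|X\|$ alone. The next result gives the weakest condition of this kind.

\begin{theorem}\label{th:tail}
Let $\Gamma$ be compact and convex, of dimension $d\ge2$, and let $Z\ge0$ satisfy $\sup_tt\,\P[Z\ge t]<\infty$. Every $X$ with $\Rev_\Gamma(X)<\infty$ and $\|X\|$ distributed as $Z$ has an optimal mechanism if and only if
\begin{equation}
\int_1^\infty\big(t\,\P[Z\ge t]\big)^{\frac{d+1}{d-1}}\,\frac{dt}{t}<\infty.\label{eq:test}
\end{equation}
Under (\ref{eq:test}) the revenue is automatically finite.
\end{theorem}

Here $d=k$ for additive and for unit-demand goods, and finite expectation is (\ref{eq:test}) with exponent $1$. The harder half is the ``only if,'' since the counterexample must have finite revenue and the law of $Z$ is arbitrary.

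Finally, we consider independent goods. Put $r_i:=\sup_pp\,\P[X_i\ge p]$, and call a maximizer an \emph{optimal price} for good $i$.

\begin{theorem}\label{th:indep}
Let $X_1,\dots,X_k$ be independent, with all $r_i$ finite. Then $\Rev_\Gamma(X)$ is finite, and it is attained in each of the following cases:
\begin{enumerate}
\item[(i)] $\Gamma$ is any compact set, and $t\,\P[X_i\ge t]\to0$ as $t\to\infty$ for every $i$;
\item[(ii)] $\Gamma$ is $[0,1]^k$ or $\{0,1\}^k$, and every good has an optimal price;
\item[(iii)] $\Gamma=[0,1]^k$, the goods are identically distributed, and $\Rev_\Gamma(X)$ exceeds the revenue $\sum_ir_i$ of selling separately.
\end{enumerate}
\end{theorem}

Case (ii) covers independent equal-revenue goods. Together with (iii), it implies that $k$ independent additive copies of \emph{any} good with finite revenue have an optimal mechanism once $k$ is large. For the good (\ref{eq:ex}), $k\ge2$ is enough.

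The proofs draw on several earlier ideas. We take limits of mechanisms as in \cite{HN26}, and compute revenue along rays as in \cite{Arm96}. Theorem \ref{th:borel} has an analogue for suitably renormed Banach spaces, where the norm-attaining functionals need not form a Borel set \cite{Kau91}. Here the feasible set cannot be designed, and the tree must be encoded in the incentive constraints of two goods. Theorem \ref{th:robust}(i) is in the spirit of James's compactness theorem and its version for risk measures \cite{JST06}. Theorem \ref{th:tail} uses the link between revenue and ``gaps'' of sequences of allocations, developed in \cite{BCKW10,HN13} and, in the converse direction, in \cite{PSW22}. Such sequences also appear in convex geometry \cite{AMST04}. In Theorem \ref{th:indep} we condition on the most valuable good as in \cite{HN12} (see also the treatment of large values in \cite{BGN17}). The use of a strict inequality to recover a maximizer is familiar from concentration-compactness \cite{Lio84}.

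The Appendix treats deterministic and monotonic mechanisms.

\section{The Model}

Fix a nonempty compact $\Gamma\subset\R^k_+$. Put $\gamma_i:=\max_{g\in\Gamma}g_i$ and $\gamma:=\max_i\gamma_i$. We write $|\cdot|$ for the Euclidean norm, and $u_+$ for $\max\{u,0\}$.

\subsection{Mechanisms and Revenue}

A \emph{mechanism} $\mu=(q,s,b)$ assigns to each $x\in\R^k_+$ an allocation $q(x)\in\Gamma$ and a payment $s(x)$, with $s$ measurable. Its \emph{buyer payoff function} is $b(x):=q(x)\cdot x-s(x)$. We always require incentive compatibility (IC), $b(x)\ge q(y)\cdot x-s(y)$, and individual rationality (IR), $b(x)\ge0$, for all $x,y$. Thus $b$ is convex and $\gamma$-Lipschitz for $\|\cdot\|$, and $s(x)\le\gamma\|x\|$. The revenue is $R(\mu;X):=\E[s(X)]$.

Let $\M$ be the set of mechanisms with $s(0)=0$ that are \emph{seller favorable} \cite{HR15}, which means that
\begin{equation}
s(x)=\inf_{\delta>0}\frac{b(x+\delta x)-b(x)}{\delta}-b(x)\quad\text{for all }x.\label{eq:sf}
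\end{equation}
For these mechanisms $s$ is nonnegative and upper semicontinuous. We use the following results of \cite[Section 2.2 and Propositions 2--5]{HN26}.

\begin{proposition}\label{p:HN}
(i) For every mechanism there is one in $\M$ whose payments are everywhere at least as high. If $s(0)=0$, it can be taken with the same $b$.

(ii) Every sequence $\mu_n=(q_n,s_n,b_n)$ in $\M$ has a subsequence along which, for some $\mu=(q,s,b)$ in $\M$, we have $b_n(x)\to b(x)$ and $\limsup_ns_n(x)\le s(x)$ for every $x$.
\end{proposition}

By (i) we may restrict attention to $\M$. We write $\mu_n\to\mu$ for the convergence in (ii). By Fatou's lemma, it implies that for every bounded Borel set $A$,
\begin{equation}
\limsup_n\E[s_n(X)1_{X\in A}]\le R(\mu;X).\label{eq:fatou}
\end{equation}

\subsection{Buyer Payoff Functions on Rays}

On each ray a mechanism is a mixture of prices.

\begin{proposition}\label{p:ray}
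For $\mu\in\M$ and $x\in\R^k_+$ there is a unique measure $\nu_x$ on $[0,\infty)$, of mass at most $\gamma\|x\|$, such that for all $t\ge0$,
\[
b(tx)=\int(t-p)_+\,d\nu_x(p),\qquad s(tx)=\int_{[0,t]}p\,d\nu_x(p).
\]
Consequently $s(tx)$ and $b(tx)/t$ are nondecreasing in $t$, we have $s(x)\le b(2x)-2b(x)$, and for every random variable $Z\ge0$,
\begin{equation}
\E[s(Zx)]=\int p\,\P[Z\ge p]\,d\nu_x(p).\label{eq:ray}
\end{equation}
\end{proposition}

\begin{proof}
The function $\phi(t):=b(tx)$ is convex, vanishes at $0$, and has right derivative $\phi'_+$ with values in $[0,\gamma\|x\|]$. The first formula holds exactly when $\nu_x([0,t])=\phi'_+(t)$. The second follows because $s(tx)=t\phi'_+(t)-\phi(t)$ by (\ref{eq:sf}). For the inequality, note that $(2-p)_+-2(1-p)_+\ge p\,1_{p\le1}$. Finally, (\ref{eq:ray}) is Fubini's theorem.
\end{proof}

\subsection{Attainment of Suprema}

We need two classical results. The first is Simons's inequality \cite{Sim72}, in contrapositive form, and the second is the Bishop--Phelps theorem \cite{BP63}.

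\begin{proposition}\label{p:classic}
(i) Let $F_1,F_2,\dots$ be uniformly bounded real functions on a set $\mathcal{M}$. Assume that
\[
\sup_{\mu\in\mathcal{M}}\limsup_nF_n(\mu)<\inf_F\sup_{\mu\in\mathcal{M}}F(\mu),
\]
where $F$ ranges over the finite convex combinations of the $F_n$. Then there are $\lambda_n\ge0$ with $\sum_n\lambda_n=1$ such that $\sum_n\lambda_nF_n$ has no maximizer on $\mathcal{M}$.

(ii) Let $S$ be a nonempty closed bounded convex subset of a real Banach space. The continuous linear functionals that attain their supremum on $S$ are norm dense in the dual space.
\end{proposition}

\section{Proofs}

\subsection{No Borel Criterion}\label{s:borel}

Let $\Gamma=[0,1]^2$. We attach a polygonal curve to each node of a tree, and perturb $f_*$ so that on every ray the best prices are exactly the points where the ray meets these curves. An optimal $b$ can then bend along a ray only at such points. Using the curve of a node leaves a kink in $b$ that only the curves of its children can cancel, and optimality requires all kinks to be canceled.

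Number the finite sequences of natural numbers, or \emph{nodes}, by $j=0,1,2,\dots$, computably and so that the parent $\pi(j)$ of each $j\ge1$ satisfies $\pi(j)<j$. Thus $0$ is the empty sequence. A \emph{tree} is a set $T$ of nodes that is closed under $\pi$. An \emph{infinite branch} of $T$ is a sequence $j_0=0,j_1,\dots$ in $T$ with $\pi(j_{n+1})=j_n$. For $x\in\R^2_+$ define
\begin{gather*}
\Lambda_j(x):=\min\{x_1,\,x_2/(j+1)\},\qquad\psi_0(x):=\|x\|-\Lambda_0(x),\\
\psi_j(x):=\|x\|+2\Lambda_{\pi(j)}(x)-\Lambda_j(x)\quad(j\ge1).
\end{gather*}
Each $\psi_j$ is positively homogeneous, and $\|x\|/2\le\psi_j(x)\le2\|x\|$.

Let $p_j:=32^jp_0$, where $p_0$ is a large integer. The function $\beta(u):=((1-4(u-1)^2)_+)^2$ is continuously differentiable, vanishes outside $[1/2,3/2]$, and attains its maximum $1$ only at $u=1$. Put
\[
\chi_T(x):=\sum_{j\in T}\beta\big(\psi_j(x)/p_j\big).
\]
The $j$th term vanishes unless $p_j/4\le\|x\|\le3p_j$, and these ranges are disjoint. Thus $0\le\chi_T\le1$, and $\chi_T(x)=1$ exactly when $\psi_j(x)=p_j$ for some $j\in T$.

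Write $x=t\theta_\tau$, where $t=\|x\|$ and $\theta_\tau:=(\tau,1-\tau)$, so that $dx=t\,dt\,d\tau$. Under $f_*$ the variable $\tau$ is uniform on $[0,1]$, and $t$ is independent of it with tail $G(t):=(1+2t)/(1+t)^2$. Put
\[
\Delta(t):=\frac2t-G(t)=\frac{2+3t}{t(1+t)^2},\qquad
G_T(t,\tau):=G(t)+\Delta(t)\chi_T(t\theta_\tau),
\]
and let $f_T(t\theta_\tau):=-t^{-1}\partial_tG_T(t,\tau)$. The function $f_T$ is continuous, and it equals $f_*$ for $t\le p_0/4$. For $t\ge1$ we have $\Delta=O(t^{-2})$, $\Delta'=O(t^{-3})$, and $\partial_t\chi_T(t\theta_\tau)=O(t^{-1})$, with absolute constants. Therefore
\begin{equation}
|f_T(x)/f_*(x)-1|\le C/\|x\|\label{eq:ratio}
\end{equation}
for an absolute constant $C$. Choose $p_0$ with $4C/p_0\le\min\{\varepsilon,1/2\}$. Then $f_T$ is a probability density with $|f_T/f_*-1|\le\varepsilon$. Under $f_T$ the variable $\tau$ is uniform, and $t$ has conditional tail $G_T(\cdot,\tau)$.

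\begin{proposition}\label{p:tree}
For every tree $T$, the density $f_T$ is in $\mathcal{D}_\varepsilon$. It has an optimal mechanism if and only if $T$ has an infinite branch.
\end{proposition}

\begin{proof}
Let $X$ have density $f_T$, let $\mu\in\M$, and write $\nu_\tau$ for $\nu_{\theta_\tau}$, which has mass at most $1$. By (\ref{eq:ray}),
\[
R(\mu;X)=\int_0^1\!\int p\,G_T(p,\tau)\,d\nu_\tau(p)\,d\tau.
\]
Now $p\,G_T(p,\tau)\le2$, with equality exactly at the points $p=p_j/\psi_j(\theta_\tau)$ with $j\in T$. The bundle price $p$ yields at least $p\,G(p)$, which tends to $2$. Hence $\Rev_\Gamma(X)=\BRev(X)=2$. Moreover, $\mu$ is optimal if and only if, for almost every $\tau$, the measure $\nu_\tau$ has mass $1$ and is carried by these points. Equivalently, for almost every $\tau$ there are numbers $a_j(\tau)\ge0$, vanishing for $j\notin T$, such that
\begin{equation}
b(t\theta_\tau)=\sum_ja_j(\tau)\big(t\psi_j(\theta_\tau)-p_j\big)_+\ \text{ for all }t,
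\qquad\sum_ja_j(\tau)\psi_j(\theta_\tau)=1.\label{eq:opt}
\end{equation}

(i) Suppose that $j_0,j_1,\dots$ is an infinite branch, and let
\[
b(x):=\sum_{n\ge0}2^{-n-1}\big(\psi_{j_n}(x)-p_{j_n}\big)_+.
\]
At each $x$ the positive terms form a finite initial segment. So $b$ is the maximum of $0$ and the functions $\sum_{l\le n}2^{-l-1}(\psi_{j_l}-p_{j_l})$ for $n\ge0$. By telescoping,
\begin{equation}
\sum_{l\le n}2^{-l-1}\psi_{j_l}(x)=(1-2^{-n-1})\|x\|-2^{-n-1}\Lambda_{j_n}(x).\label{eq:tele}
\end{equation}
The right-hand side is the maximum of two linear functions with coefficients in $[0,1]^2$. Thus $b$ is the buyer payoff function of a mechanism, which offers the empty allocation for free and two lotteries for each $n$. Since (\ref{eq:tele}) tends to $\|x\|$, condition (\ref{eq:opt}) holds, and an optimal mechanism exists.

(ii) Conversely, suppose that (\ref{eq:opt}) holds for almost every $\tau$. We first show that the $a_j$ do not depend on $\tau$. For $2p_j<t<16p_j$ we have
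\begin{equation}
b(t\theta_\tau)=t\,h_j(\tau)-S_j(\tau),\label{eq:band}
\end{equation}
where $h_j(\tau)=\sum_{i\le j}a_i(\tau)\psi_i(\theta_\tau)$ and $S_j(\tau)=\sum_{i\le j}a_i(\tau)p_i$. Because $b$ is Lipschitz, $h_j$ and $S_j$ extend to Lipschitz functions for which (\ref{eq:band}) holds at every $\tau$.

Take $\tau\in(0,1)$ at which both are differentiable, take $t_0\in(2p_j,16p_j)$, and let $g:=q(t_0\theta_\tau)$. By IC, the function $x\mapsto b(x)-g\cdot x$ is minimized at $t_0\theta_\tau$. It is affine on the segment $\{t\theta_\tau:2p_j<t<16p_j\}$, so it is minimized on the whole segment. Differentiating in $\tau$ gives
\[
t\,h_j'(\tau)-S_j'(\tau)=t(g_1-g_2)\quad\text{for all }t\in(2p_j,16p_j),
\]
and so $S_j'(\tau)=0$. Thus every $S_j$ is constant, and so is $a_j=(S_j-S_{j-1})/p_j$, where $S_{-1}:=0$.

The second identity in (\ref{eq:opt}) gives $\sum_ja_j\le2$. Its series therefore converges uniformly, and the identity holds for all $\tau$. Rearranging it, we find that
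\[
\sum_j\Big(a_j-2\sum_{i:\pi(i)=j}a_i\Big)\Lambda_j(\theta_\tau)
\]
is constant in $\tau$. The coefficients are absolutely summable, and $\tau\mapsto\Lambda_j(\theta_\tau)$ is $1$-Lipschitz with a single kink, at $1/(j+2)$. We may thus take one-sided derivatives term by term. Comparing the two derivatives at $1/(j+2)$ yields
\begin{equation}
a_j=2\sum_{i:\pi(i)=j}a_i\quad\text{for every }j.\label{eq:flow}
\end{equation}
Some $a_j$ is positive, and hence so is $a_0$. By (\ref{eq:flow}), every node with $a_j>0$ has a child with $a_i>0$. All such nodes lie in $T$, so $T$ has an infinite branch.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:borel}]
(i) The trees form a closed subset of $\{0,1\}^{\mathbb{N}}$. Those with an infinite branch form a complete analytic set, which is therefore not Borel \cite[Theorem 27.1]{Kec95}. If two trees agree on the nodes $0,\dots,j-1$, then their densities agree for $\|x\|\le p_j/4$. By (\ref{eq:ratio}), the map $T\mapsto f_T$ is thus continuous into $\mathcal{D}_\varepsilon$, and so also for the weak topology. Continuous preimages of Borel sets are Borel, and Proposition \ref{p:tree} gives the result.

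(ii) By \cite{Kle55}, there is a computable tree $T$ that has an infinite branch but no hyperarithmetic one. Then $f_T$ is computable and has an optimal mechanism. Let $b$ be the payoff function of any optimal mechanism. Optimality forces $s(0)=0$, since otherwise all payments could be raised, so the analysis above applies to $b$. By (\ref{eq:band}), $S_j=b(8p_j\theta_0)-2b(4p_j\theta_0)$, and so the numbers $a_j$ are uniformly computable from $b$. Start at the root, and repeatedly approximate the $a_i$ of the children of the current node until one of them is seen to be positive. By (\ref{eq:flow}) each search ends. Thus $b$ computes an infinite branch of $T$, and is not hyperarithmetic.
\end{proof}

For comparison, let $\Rev^n_\Gamma(X):=\max_{\mu\in\M}\E[\min\{s(X),n\}]$. The payment (\ref{eq:sf}) is upper semicontinuous in $(b,x)$, and the payoff functions form a compact set. So $\Rev^n_\Gamma$ is upper semicontinuous in the law of $X$, and $\Rev_\Gamma=\sup_n\Rev^n_\Gamma$ is Borel. When $\Gamma$ is finite, every mechanism has bounded payments. When $\Gamma=[0,1]$, a finite optimal revenue that is attained is attained by a price, by (\ref{eq:ray}). In both cases, for finite revenue, existence is equivalent to the Borel condition that $\Rev^n_\Gamma(X)=\Rev_\Gamma(X)$ for some $n$.

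\subsection{Reweightings}

The revenue at infinity bounds what can be lost in a limit of mechanisms. When it is positive, Simons's inequality provides a reweighting for which the loss cannot be avoided.

\bigskip

\begin{proof}[Proof of Theorem \ref{th:robust}]
(i) Since $s(0)=0$, we have $R(\mu;X1_{\|X\|>t})=\E[s(X)1_{\|X\|>t}]$. Suppose that $\rho_\Gamma(X)=0$, and let $Y$ be a reweighting of $X$. Then $\Rev_\Gamma(Y)<\infty$ and $\rho_\Gamma(Y)=0$. Take $\mu_n\to\mu$ with $R(\mu_n;Y)\to\Rev_\Gamma(Y)$. By (\ref{eq:fatou}),
\[
\Rev_\Gamma(Y)\le R(\mu;Y)+\Rev_\Gamma(Y1_{\|Y\|>t})
\]
for every $t$, and so $\mu$ is optimal.

Suppose now that $\rho_\Gamma(X)>0$. Choose $\varepsilon>0$ with $\varepsilon\Rev_\Gamma(X)<\rho_\Gamma(X)$, and put
\[
F_n(\mu):=\E\big[s(X)(\varepsilon+1_{\|X\|>n})\big].
\]
These functions are uniformly bounded on $\M$, and $F_n(\mu)\to\varepsilon R(\mu;X)$ for each $\mu$. A convex combination of $F_1,\dots,F_n$ is at least $F_n$, so its supremum is at least $\rho_\Gamma(X)$. By Proposition \ref{p:classic}(i), there is a function $w(x)=\varepsilon+\sum_n\lambda_n1_{\|x\|>n}$ for which $\E[s(X)w(X)]$ has no maximizer. Since $\varepsilon\le w\le1+\varepsilon$, normalizing $w$ gives the required reweighting.

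(ii) In $L^1$ of the law of $X$, let $S$ be the set of all $h$ such that $0\le h\le s$ almost surely for some $\mu\in\M$. This set is bounded. It is convex because mechanisms can be averaged when $\Gamma$ is convex. It is also closed: if $h_n\to h$ and $0\le h_n\le s_n$, pass to a subsequence with $h_n\to h$ almost surely and $\mu_n\to\mu$, and then $h\le\limsup_ns_n\le s$. By Proposition \ref{p:classic}(ii), there is a positive $w\in L^\infty$, as close to $1$ as desired, such that $\E[h(X)w(X)]$ has a maximizer $h\in S$. A mechanism with $s\ge h$ is optimal for the reweighting proportional to $w$.
\end{proof}

\subsection{The Law of the Total Value}

Let $\Gamma$ and $Z$ be as in Theorem \ref{th:tail}. Put $\alpha:=(d+1)/(d-1)$ and $\epsilon_j:=2^j\P[2^j\le Z<2^{j+1}]$ for $j\ge0$. Condition (\ref{eq:test}) says that the sequence $2^j\P[Z\ge2^j]=\sum_{i\ge j}2^{j-i}\epsilon_i$ is in $\ell^\alpha$. By Minkowski's inequality, this is equivalent to $\sum_j\epsilon_j^\alpha<\infty$.

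\begin{proposition}\label{p:upper}
If $\|X\|$ is distributed as $Z$ and (\ref{eq:test}) holds, then $\Rev_\Gamma(X)<\infty$ and $\rho_\Gamma(X)=0$.
\end{proposition}

\begin{proof}
Let $\mu\in\M$. For $j\ge0$ let $x_j$ maximize $s$ on $\{\|x\|\le2^j\}$, and put $g_j:=q(x_j)$. For $j\ge1$ put $\delta_j:=2^{-j}(s(x_j)-s(x_{j-1}))$. By IC,
\[
(g_j-g_i)\cdot x_j\ge s(x_j)-s(x_i)\ge2^j\delta_j\quad\text{for }i<j.
\]
So if $\delta_j>0$, there is a Euclidean unit vector $u_j$, parallel to the affine hull of $\Gamma$, with $u_j\cdot(g_j-g_i)\ge\delta_j$ for all $i<j$.

Let $D$ be the diameter of $\Gamma$. Within the affine hull, consider the cap
\[
\{v:|v-g_j|\le D,\ u_j\cdot(v-g_j)>D-\delta_j\}.
\]
It misses the ball of radius $D$ around every earlier $g_i$, so these caps are disjoint. They lie in a fixed bounded set, and the $j$th contains a cone of height $\delta_j$ and base radius $\sqrt{D\delta_j}$. Comparing volumes shows that $\sum_j\delta_j^{(d+1)/2}$ is bounded by a constant that depends only on $\Gamma$.

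Put $e_j(t):=2^j\P[Z>\max\{t,2^{j-1}\}]$. Since $s(x)\le\gamma+\sum_{j\ge1}2^j\delta_j1_{\|x\|>2^{j-1}}$, H\"older's inequality gives
\[
\E[s(X)1_{\|X\|>t}]\le\gamma\P[Z>t]+C_\Gamma\Big(\sum_{j\ge1}e_j(t)^\alpha\Big)^{1/\alpha}.
\]
This bound does not depend on $\mu$. It is finite at $t=0$, and it tends to $0$ as $t\to\infty$ by dominated convergence.
\end{proof}

For the converse we construct infinitely many blocks of valuations, each of which can yield a large revenue by itself. The blocks compete for the same allocations, which keeps their total revenue finite. In the next proposition, (a) and (b) give the revenue of a block, and (c) expresses the competition.

\begin{proposition}\label{p:pack}
For every $m\ge1$ there is $c>0$ with the following property. Let $J\subseteq\mathbb{N}$, and let $\eta_j\in\{8^{-1},8^{-2},\dots\}$, for $j\in J$, satisfy $\eta_j\to0$ and $\sum_j\eta_j^{m+2}=\infty$. Then for every $N$ there are a finite set $I\subset J$ with $\min I>N$, and points $(z_j,H_j)\in[0,1]^m\times[0,3]$ for $j\in I$, such that:
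\begin{enumerate}
\item[(a)] $\sum_{j\in I}\eta_j^{m+2}\ge c$;
\item[(b)] $H_j\ge\eta_j^2$ for all $j\in I$, and $H_j-H_i+|z_j-z_i|^2\ge\eta_j^2$ for all $i<j$ in $I$;
\item[(c)] if $h_0\le h_1\le\cdots$ are functions on $[0,1]^m$ that are $L$-Lipschitz for the maximum norm, then
\[
\sum_{j\in I}\eta_j^m(h_{j+1}-h_j)(z_j)\le\int_{[0,1]^m}(h_{\max I+1}-h_{\min I})+2^{-N}L.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\sigma:=1/(40\cdot7^m)$, and let $n_0\ge N$ be large. Say that $j$ has \emph{level} $n$ if $\eta_j=8^{-n}$. Take finitely many indices $j>N$, all of level at least $n_0$, with $\sum\eta_j^{m+2}\in[\sigma/2,\sigma]$. Represent them, in increasing order, by consecutive subintervals of $[0,1]$ of lengths $\eta_j^{m+2}/\sigma$. The \emph{mass} of a set of indices is the total length of their intervals, and its \emph{span} is the smallest interval that contains them.

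\emph{Batches.} For each level $n$, put $W:=2^{-n}$ and split the indices of that level, in order, into batches of $W^{-2(m+2)}$ indices. A batch has mass $W^{m+2}/\sigma$. Discard the incomplete last batch. Discard also the batches whose span is longer than $W^2$; there are at most $W^{-2}$ of these, as spans of the same level do not overlap. The discarded mass is at most $\sum_{n\ge n_0}2\cdot2^{-nm}/\sigma$, so for large $n_0$ a mass of at least $1/4$ remains. For a remaining batch $B$, write $W_B$ for its value of $W$, and $u_B$ for the left end of its span. Its span lies in $[u_B,u_B+W_B^2]$, and $\sum_BW_B^{m+2}\le\sigma$.

\emph{Cubes.} Independently for each $B$, choose a uniformly random dyadic cube $Q_B\subset[0,1]^m$ of side $W_B$. Two distinct batches $B,B'$ \emph{conflict} if, with $W:=\max\{W_B,W_{B'}\}$,
\[
|u_B-u_{B'}|\le2W^2\quad\text{and}\quad\operatorname{dist}(Q_B,Q_{B'})\le2W.
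\]
Delete every $B'$ that conflicts with some $B$ having $W_B\ge W_{B'}$. For a given $B$, the batches with $W_{B'}\le W_B$ that satisfy the first condition have their spans in an interval of length $5W_B^2$, so their total mass is at most $5W_B^2$. Each of them satisfies the second condition with probability at most $(7W_B)^m$. The expected deleted mass is thus at most $5\cdot7^m\sigma=1/8$. Fix an outcome that leaves mass at least $1/8$, and let $I$ be the union of the surviving batches. No two of them conflict, and (a) holds with $c:=\sigma/8$.

\emph{Points.} For a surviving $B$, divide $Q_B$ into $W_B^{-2m}$ cubes of side $\eta:=W_B^3$. As $j$ increases through $B$, let $z_j$ run through all their centers in each of $W_B^{-4}$ successive rounds. In round $l=1,2,\dots$ put $H_j:=u_B+W_B^2+l\eta^2$. Then
\begin{equation}
u_B+W_B^2+\eta_j^2\le H_j\le u_B+2W_B^2.\label{eq:height}
\end{equation}

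We check (b). Let $i<j$ lie in one batch. If they are in the same round, then $H_i=H_j$ and $|z_j-z_i|\ge\eta_j$. Otherwise $H_j-H_i\ge\eta_j^2$. Now let $i<j$ with $i\in B'$ and $j\in B\ne B'$, and put $W:=\max\{W_B,W_{B'}\}$. Since $i<j$, we have $u_{B'}\le u_B+W_B^2$. By (\ref{eq:height}),
\[
H_j-H_i-\eta_j^2\ge(u_B+W_B^2-u_{B'})-2W^2\ge-2W^2.
\]
If $\operatorname{dist}(Q_B,Q_{B'})>2W$, this gives (b). Otherwise the absence of conflict forces $u_B>u_{B'}+2W^2$, and the middle expression is positive.

We check (c). The contribution of a batch $B$ is at most the sum of $\eta^m(h_{\max B+1}-h_{\min B})(z)$ over its centers $z$. This Riemann sum is at most
\[
\int_{Q_B}(h_{\max B+1}-h_{\min B})+LW_B^{m+3}.
\]
The error terms add up to at most $2^{-n_0}L$. If two surviving batches have intersecting cubes, then their spans are disjoint, so all indices of one precede all indices of the other. At each point of $[0,1]^m$, the integrands therefore add up to at most $h_{\max I+1}-h_{\min I}$.
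\end{proof}

\begin{proof}[Proof of Theorem \ref{th:tail}]
Under (\ref{eq:test}), apply Proposition \ref{p:upper} and Theorem \ref{th:robust}(i). Suppose then that $\sum_j\epsilon_j^\alpha=\infty$. Put $m:=d-1$, so that $\alpha=(m+2)/m$.

\emph{Allocations.} The projection of $\Gamma$ on some $d$ coordinates, say the first $d$, has an interior point. Let $g^0\in\Gamma$ project to it. For $y\in[0,1]^m$ put
\[
\theta(y):=\Big(\frac{y_1}m,\dots,\frac{y_m}m,\,1-\frac1m\sum_iy_i,\,0,\dots,0\Big),
\]
so that $\|\theta(y)\|=1$. The map that sends $(g_1,\dots,g_d)$ to the function $y\mapsto g\cdot\theta(y)$ is a linear isomorphism onto the affine functions of $y$. Hence there is $\kappa>0$ such that for every $(z,H)\in[0,1]^m\times[0,3]$, some $g(z,H)\in\Gamma$ satisfies
\begin{equation}
\big(g(z,H)-g^0\big)\cdot\theta(y)=\kappa\big(H+|y|^2-|y-z|^2\big)\quad\text{for all }y.\label{eq:alloc}
\end{equation}
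Let $e^1$ be the first unit vector. By (\ref{eq:ray}), $R_0:=\Rev_\Gamma(Ze^1)$ is finite. Fix $M$ with $\kappa cM>R_0$.

\emph{Valuations.} Decrease the $\epsilon_j$ so that they tend to $0$ while their $\alpha$th powers still have infinite sum. Rounding down, we obtain $J$ and $\eta_j$ as in Proposition \ref{p:pack}, with $M\eta_j^m\le\epsilon_j$. We may also assume that $2^j\eta_j^2$ is nondecreasing on $J$. Indeed, drop every $j$ at which it is smaller than an earlier value. If $i$ is the last kept index before a dropped $j$, then $\eta_j^{m+2}\le2^{i-j}\eta_i^{m+2}$, so the sum over the kept indices still diverges.

Apply Proposition \ref{p:pack} repeatedly to get blocks $I_1,I_2,\dots$ with $\max I_l<\min I_{l+1}$, using $N\ge l$ for $I_l$. Realize $Z$ on an atomless probability space. For each $j$ in a block, choose an event $E_j\subseteq\{2^j\le Z<2^{j+1}\}$ of probability $M\eta_j^m2^{-j}$. Define
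\[
X^n:=\begin{cases}Z\theta(z_j)&\text{on }E_j,\text{ for }j\in I_n\cup I_{n+1}\cup\cdots,\\ Ze^1&\text{elsewhere.}\end{cases}
\]
Then $\|X^n\|=Z$ for every $n$.

\emph{Upper bound.} Let $\mu\in\M$ and put $h_j(y):=2^{-j-1}b(2^{j+1}\theta(y))$. These functions are nondecreasing in $j$, take values in $[0,\gamma]$, and are $2\gamma$-Lipschitz for the maximum norm. By Proposition \ref{p:ray}, on $E_j$ we have
\[
s(Z\theta(z_j))\le s(2^{j+1}\theta(z_j))\le2^{j+2}(h_{j+1}-h_j)(z_j).
\]
When we sum (c) over the blocks, the integrals add up to at most $\gamma$ and the errors to at most $2\gamma$. Hence $R(\mu;X^n)\le R_0+12\gamma M$. Moreover, pointwise $X^n=Ze^1$ for all large $n$, and $s(X^n)\le s(X^1)+s(Ze^1)$. By dominated convergence, $\lim_nR(\mu;X^n)\le R_0$.

\emph{Lower bound.} Consider the mechanism that offers $g^0$ for free and, for each $j\in I_l$, offers $g(z_j,H_j)$ at the price $\kappa2^j\eta_j^2$, with ties broken toward the higher price. By (\ref{eq:alloc}) and (b), a buyer with valuation $t\theta(z_j)$, where $t\ge2^j$, weakly prefers option $j$ to the free option and to all earlier options. The prices are nondecreasing, so this buyer pays at least $\kappa2^j\eta_j^2$. By (a), this one mechanism extracts at least $\kappa cM$ from each of $X^1,\dots,X^l$.

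Since $\kappa cM>R_0$, Proposition \ref{p:classic}(i) applies to $F_n(\mu):=R(\mu;X^n)$. Thus some countable mixture $X$ of the laws of the $X^n$ has no optimal mechanism. Its revenue is at most $R_0+12\gamma M$, and $\|X\|$ is distributed as $Z$.
\end{proof}

\subsection{Independent Goods}

For independent goods, the revenue lost in a limit can be charged to the part of each good that the limit mechanism never sells. Put $c_i:=\limsup_{p\to\infty}p\,\P[X_i\ge p]$, so that $c_i\le r_i$.

\begin{proposition}\label{p:indep}
Let $X_1,\dots,X_k$ be independent, with all $r_i$ finite. Then $\Rev_\Gamma(X)<\infty$. If $\mu_n\to\mu=(q,s,b)$ and $a_i:=\sup_xq_i(x)$, then
\[
\limsup_nR(\mu_n;X)\le R(\mu;X)+\sum_ic_i(\gamma_i-a_i).
\]
\end{proposition}

\begin{proof}
Fix $i$ and write $x=(t,y)$, where $t=x_i$ and $y=x_{-i}$. Let $\bar y$ be the largest coordinate of $y$ (or $0$ if $k=1$). The function $\phi(t):=b_n(t,y)$ is convex, with slopes in $[0,\gamma_i]$. Define a measure $\nu$ by $\nu([0,t])=\phi'_+(t)$. The $i$th coordinate of $q_n(t,y)$ is at most $\phi'_+(t)$, and $\phi(0)\ge0$. Therefore
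\[
s_n(t,y)\le\gamma\|y\|+t\phi'_+(t)-\phi(t)\le\gamma k\bar y+\int_{[0,t]}p\,d\nu(p).
\]
Let $u,v>0$ and put $c_i(v):=\sup_{p>v}p\,\P[X_i\ge p]$. By convexity, $\nu((v,\infty))\le\gamma_i-(\phi(v)-\phi(0))/v$. Splitting the integral at $v$, we get
\begin{align*}
\E\big[s_n(X_i,y)1_{X_i\ge\max\{u,\bar y\}}\big]\le{}&\frac{\gamma kr_i\,\bar y}{\max\{u,\bar y\}}+\gamma v\,\P[X_i\ge u]\\
&+c_i(v)\Big(\gamma_i-\frac{b_n(v,y)-b_n(0,y)}{v}\Big).
\end{align*}
Integrate over $y=X_{-i}$, using independence, and sum over $i$. This bounds the revenue on the event $\{\max_iX_i\ge u\}$. For fixed $u$ and $v$, all three terms are bounded uniformly in $y$ and in the mechanism, and off that event $s_n(X)\le\gamma ku$. Hence $\Rev_\Gamma(X)<\infty$.

Now use (\ref{eq:fatou}) off that event, and let $n\to\infty$, then $u\to\infty$, and then $v\to\infty$, with bounded convergence at each step. The first two terms vanish as $u\to\infty$. In the third, $c_i(v)\to c_i$, and $(b(v,y)-b(0,y))/v$ increases to a limit. This limit is at least $a_i$, because $b(v,y)\ge q(x)\cdot(v,y)-s(x)$ for every $x$.
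\end{proof}

\begin{proof}[Proof of Theorem \ref{th:indep}]
Take $\mu_n\to\mu$ with $R(\mu_n;X)\to\Rev_\Gamma(X)$. In case (i) all the $c_i$ vanish, and $\mu$ is optimal by Proposition \ref{p:indep}.

Let $\Gamma$ be $[0,1]^k$ or $\{0,1\}^k$. Alongside $\mu$, the seller can separately offer the quantity $1-a_i$ of each good $i$, at any price $p_i$ per unit. The combined mechanism is IC and IR, and its allocations are in $\Gamma$ (in the deterministic case each $a_i$ is $0$ or $1$). Its revenue is $R(\mu;X)+\sum_i(1-a_i)p_i\P[X_i\ge p_i]$. Taking the supremum over the $p_i$, and comparing with Proposition \ref{p:indep}, gives
\begin{equation}
\Rev_\Gamma(X)=R(\mu;X)+\sum_i(1-a_i)r_i.\label{eq:split}
\end{equation}
In case (ii), let each $p_i$ be an optimal price. The combined mechanism is then optimal.

In case (iii), let $r$ be the common value of the $r_i$, and let $a$ be the average of the $a_i$. If $a=0$, then $R(\mu;X)=0$ and (\ref{eq:split}) gives $\Rev_\Gamma(X)=kr$, contrary to assumption. So $0<a\le1$. Average $\mu$ over all permutations of the goods. This preserves the revenue, and makes every coordinate of the allocation at most $a$. Now divide allocations and payments by $a$. The result is a mechanism with allocations in $[0,1]^k$, and by (\ref{eq:split}) its revenue is
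\[
kr+\frac{\Rev_\Gamma(X)-kr}{a}\ge\Rev_\Gamma(X).
\]
It is therefore optimal.
\end{proof}

We verify the two claims made after Theorem \ref{th:indep}. If a good with finite revenue has an optimal price, then case (ii) applies to any number of copies. Otherwise its expectation is infinite, so $\BRev(X)/k\to\infty$ by the law of large numbers, and case (iii) applies for large $k$. For two independent copies of (\ref{eq:ex}), direct integration gives
\[
\P[X_1+X_2\ge p]=\frac2{p+2}+\frac{2\ln(1+p)}{(p+2)^2},
\]
which exceeds $2/p$ for large $p$. Bundling two goods and selling the others separately thus yields more than $k$, and case (iii) applies for every $k\ge2$.

\appendix

\section{Appendix: Subclasses of Mechanisms}

The proof of Theorem \ref{th:robust}(i) works for any subclass of $\M$ that is closed under the convergence $\mu_n\to\mu$, with all revenues taken within the subclass. For two such classes the resulting condition is explicit. A mechanism is \emph{monotonic} if $s(y)\ge s(x)$ whenever $y\ge x$. By \cite[Proposition 7]{HN26}, this property is preserved by passing to the seller-favorable mechanism and by taking limits.

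\begin{theorem}
Let the goods be additive, with $\BRev(X)<\infty$, and let $\mathcal{N}$ be either the class of deterministic mechanisms or the class of monotonic mechanisms. Every reweighting of $X$ has a revenue maximizer within $\mathcal{N}$ if and only if $t\,\P[\|X\|\ge t]\to0$ as $t\to\infty$.
\end{theorem}

\begin{proof}
Put $c(t):=\sup_{p\ge t}p\,\P[\|X\|\ge p]$ and $Z_t:=\|X\|1_{\|X\|>t}$. Then $p\,\P[Z_t\ge p]\le c(t)$ for every $p$. A deterministic mechanism charges at most $2^k$ different payments, and the payment $p$ is made only when $\|X\|\ge p$. Its revenue on $\{\|X\|>t\}$ is thus at most $2^kc(t)$. For a monotonic mechanism this revenue is at most $\E[s(Z_t,\dots,Z_t)]$, which is at most $k\,c(t)$ by (\ref{eq:ray}). Taking $t=0$ shows that both classes have finite revenue. Both contain all bundle prices, so in each the revenue at infinity lies between $\lim_tc(t)$ and $2^k\lim_tc(t)$. It vanishes exactly when $c(t)\to0$.
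\end{proof}

\end{document}
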